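# On the global convergence of residual methods with random stepsizes for asymptotically linear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study methods that solve $F(x)=0$ by moving only along $\pm F(x)$, for continuous maps of the form $F(x)=Ax+o(\|x\|)$ at infinity, with $A$ nonsingular. No monotonicity is assumed, and $\|F\|$ may have local minimizers that are not solutions. We prove that residual steps can solve every such system from every starting point if and only if $A$ has $n$ distinct real eigenvalues. In that case $n(n+3)/2$ steps suffice to reach an exact solution. For gradient systems whose Jacobian tends to $A$ at a power rate, a solution can be approached whatever the multiplicities. In both cases the right stepsizes need not be known: independent centred Gaussian stepsizes of small enough variance meet every tolerance with probability one, and can be used to safeguard the spectral residual algorithm SRAND2. If moreover the Jacobians at the solutions are nonsingular with real spectrum, and the variance is small enough, the purely random iteration converges R-linearly almost surely. The constants in the global rate are not explicit.

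**Keywords** Nonlinear systems of equations · Spectral residual methods · Global convergence · Random stepsizes · Smith theory

## 1 Introduction

In this work we ask how far the residual direction alone can go in solving a system of nonlinear equations

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1}$$

By a *residual method* we mean any iteration

$$x_{k+1}=x_k-t_kF(x_k),\qquad t_k\in\mathbb R. \tag{2}$$

Spectral residual methods [11,12,15,18,19] are of this kind. They obtain $t_k$ from a Barzilai–Borwein coefficient and a nonmonotone linesearch on $f=\frac12\|F\|^2$, and need neither derivatives nor matrices.

Our starting point is the SRAND2 algorithm of Papini, Porcelli and Sgattoni [19]. For continuously differentiable $F$ with Jacobian $J$, they prove that each limit point $x^*$ satisfies

$$\langle J(x^*)F(x^*),F(x^*)\rangle=0. \tag{3}$$

This gives a solution when $J(x^*)$ is definite. The other guarantees known to us for these methods rest on strong monotonicity [7], diagonal dominance [18], or hypotheses on the computed sequence itself [15]. Further search directions [8] and secant acceleration [2] add robustness. However, descent on $f$ can stop at a local minimizer with $f>0$, and even quasi-Newton methods for symmetric systems assume nonsingular Jacobians throughout a level set [13].

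We show that residual methods can do without any such condition on the Jacobian in bounded regions. Throughout the paper $F$ is continuous and

$$F(x)=Ax+g(x),\qquad \det A\ne0,\qquad \|g(x)\|=o(\|x\|)\ \text{ as }\|x\|\to\infty. \tag{4}$$

This is the classical nonresonance condition, under which Brouwer's theorem provides a solution. We consider three classes of such systems.

- **(C1)** $A$ has $n$ distinct real eigenvalues.
- **(C2)** $F$ is $C^1$, $J$ is symmetric, and $\|J(x)-A\|=O(\|x\|^{-\delta})$ at infinity for some $\delta>0$.
- **(C3)** $F$ is $C^1$, $J$ and $A$ are symmetric, $g$ is bounded, and $A$ has exactly one negative eigenvalue, counting multiplicity.

Our results are the following.

- Under (C1), at most $n(n+3)/2$ steps (2) lead from any point to an exact solution. For every other nonsingular $A$ there is a smooth bounded $g$ on which all residual methods fail from an open set of starting points.
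- Under (C2), steps (2) lead from any point arbitrarily close to a solution. Under (C3) this can be done with arbitrarily small stepsizes.
- In all three classes, independent centred Gaussian stepsizes of small variance meet every tolerance almost surely, from every starting point. If the Jacobians at the solutions are nonsingular with real spectrum, and the variance is small relative to them too, the iterates converge R-linearly almost surely.
- Every system (4) with symmetric $A$ belongs to (C1) after almost any positive scaling of its equations.

To our knowledge, these are the first global convergence results for iterations (2) on indefinite systems whose merit function may have spurious local minimizers. Convergence under topological hypotheses is familiar for path-following methods [5,6], which use Jacobians, and is trivial for random search in $\mathbb R^n$. Here the only freedom is one scalar per iteration, and the difficulty is to show that the iterates cannot be confined to a set without solutions.

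Several ideas come from elsewhere. For diagonalizable linear systems it is classical that reciprocal eigenvalues, used as stepsizes, give finite termination. Tie [23] studied the controllability of $x_{k+1}=(I+u_kB)x_k$ by perturbing the roots of polynomials, a device we also use. Stabilization by multiplicative noise is well known for differential equations [14]. Shugart and Altschuler [21] use stepsizes of both signs to solve convex-concave problems. The passage from controllability and a drift inequality to almost sure statements follows the theory of Markov chains [16]; an argument of entrance followed by capture is used for a randomized Newton method in [10].

Section 2 states the algorithm and Sect. 3 contains the analysis. Examples are given in Sect. 4, and limitations and open questions in Sect. 5.

**Notations** We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $F_i$ for the $i$-th component of $F$. Expectation is written $\mathbb E$, and $\mathbb P_x$ is the probability for an iteration started at $x$.

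## 2 The SRRS algorithm

We call our method SRRS (Spectral Residual method with Random Steps). It gives SRAND2 a fixed number of iterations to halve the residual norm, and takes random residual steps if this does not happen.

We need few properties of SRAND2, all found in [19, Sect. 2 and Theorem 1]. It is well defined for continuous $F$. Its steps have the form (2) with $|t_k|\le\beta_{\max}$. It enforces the *approximate norm descent* condition $\|F(x_{k+1})\|\le(1+\eta_k)\|F(x_k)\|$, with $\sum_k\eta_k\le\eta<\infty$, so that

$$\|F(x_k)\|\le e^\eta\|F(x_0)\|\quad\text{for all }k. \tag{5}$$

The random stepsizes have law $\nu$, which is the Gaussian law $N(0,\sigma^2)$ or, where stated, the uniform law on $[-\sigma,\sigma]$. We require

$$0<\sigma\le\frac{4}{5L}, \tag{6}$$

where $L$ is an upper bound on the moduli of the eigenvalues of $A$. The algorithm uses no other information on $A$.

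> **Algorithm 2.1: The SRRS algorithm**
>
> Given $x_0\in\mathbb R^n$, an integer $m\ge0$, the law $\nu$ and the parameters of SRAND2, set $z_0=x_0$.
>
> For $j=0,1,2,\dots$ do
>
> 1. If $F(z_j)=0$ stop. Otherwise set $x=z_j$.
> 2. Update $x$ by SRAND2, started at $z_j$, until $\|F(x)\|\le\frac12\|F(z_j)\|$ or $m$ iterations have been made.
> 3. While $\|F(x)\|>\frac12\|F(z_j)\|$, draw $t$ from $\nu$, independently of the past, and replace $x$ by $x-tF(x)$.
> 4. Set $z_{j+1}=x$.

Every update has the form (2), and the method never goes back to a stored point. A random step costs one evaluation of $F$ and is always accepted. For $m=0$ we obtain (2) with independent $t_k$ of law $\nu$, which we call the *random residual iteration*.

To see why stepsizes of mean zero can make progress, let $\mu$ be a real eigenvalue of a linear system. One step multiplies the corresponding error component by $1-t\mu$. By the symmetry of $\nu$ and Jensen's inequality,

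$$\mathbb E\log|1-t\mu|=\tfrac14\,\mathbb E\log\big[(1-t^2\mu^2)^2\big]\le\log r(\mu),\qquad r(\mu)=\big(1-2\mu^2\,\mathbb Et^2+\mu^4\,\mathbb Et^4\big)^{1/4}. \tag{7}$$

The pair $(\mathbb Et^2,\mathbb Et^4)$ equals $(\sigma^2,3\sigma^4)$ or $(\sigma^2/3,\sigma^4/5)$. Hence (6) gives $r(\mu)<1$ for $0<|\mu|\le L$, whatever the sign of $\mu$.

## 3 Global convergence analysis

Theorems 1–4 determine what suitably chosen stepsizes can achieve. Theorems 5 and 6 then establish convergence with random stepsizes.

Let $\mathcal I$ be $\mathbb R$ or an interval $[-\sigma,\sigma]$. We denote by $R(x_0,\mathcal I)$ the closure of the set of points reached from $x_0$ by finitely many steps (2) with stepsizes in $\mathcal I$. The following facts about $R=R(x_0,\mathcal I)$ will be used repeatedly.

- $R$ is connected, since the segment covered by a step consists of reachable points. By continuity, $x-tF(x)\in R$ for $x\in R$ and $t\in\mathcal I$.
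- By (4), $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. So if $R$ contains no zero of $F$, then $\|F\|\ge c_0>0$ on $R$.
- If $F$ is $C^1$ with symmetric Jacobian, then $F=\nabla\varphi$ with $\varphi(x)=\frac12\langle x,Ax\rangle+o(\|x\|^2)$. The ascent and descent flows $\dot x=\pm F(x)$ exist for all times. They leave $R$ invariant, because Euler's method consists of steps (2) and converges. If $R$ contains no zero, $\varphi$ changes along these flows in $R$ at rate at least $c_0^2$.

**Theorem 1** *Assume (4) and (C1). From every $x_0$, a zero of $F$ can be reached in at most $n(n+3)/2$ steps (2).*

*Proof* A linear change of coordinates, applied to both $x$ and $F$, preserves (2) and (4). We may thus take $A=\operatorname{diag}(\mu_1,\dots,\mu_n)$. Let $S(x)=\{i:F_i(x)\ne0\}$.

Fix $x$ with $S=S(x)\neq\emptyset$. We claim that $|S|+1$ steps lead from $x$ either to a zero, or to a point $x'$ with $S(x')\supsetneq S$. The theorem follows, since $\sum_{s=1}^n(s+1)=n(n+3)/2$.

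For $i\in S$ choose pairwise disjoint, nondegenerate compact intervals $I_i$ centred at $1/\mu_i$, and let $Q=\prod_{i\in S}I_i$. For $M>0$ and $t\in Q$, let $X_M(t)$ be the point obtained by moving first to $x+MF(x)$ and then using the stepsizes $t_i$, $i\in S$, in a fixed order. The map $X_M$ is continuous. All intermediate points are $O(M)$, so $g$ is $o(M)$ at each of them, uniformly in $t$. Therefore, uniformly on $Q$,

$$\lim_{M\to\infty}\frac{F_i(X_M(t))}{M}=\mu_iF_i(x)\prod_{j\in S}(1-t_j\mu_i).$$

Let $i\in S$. The factors with $j\ne i$ do not vanish on $Q$, while the factor with $j=i$ has opposite signs at the ends of $I_i$. Hence we can fix $M$ so large that, for every $i\in S$, the function $F_i\circ X_M$ is positive on one of the two faces of $Q$ normal to the $i$-th axis and negative on the other. The same holds for $F_i\circ X_M-\varepsilon$ when $\varepsilon>0$ is small.

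By the Poincaré–Miranda theorem [17], continuous functions with this sign pattern have a common zero in $Q$. Thus there is $t^\varepsilon\in Q$ with

$$F_i(X_M(t^\varepsilon))=\varepsilon\qquad\text{for all }i\in S.$$

If for some such $\varepsilon$ a component of $F(X_M(t^\varepsilon))$ outside $S$ is nonzero, take $x'=X_M(t^\varepsilon)$. Otherwise $F(X_M(t^\varepsilon))\to0$ as $\varepsilon\to0$, and any limit point $t^*\in Q$ of $t^\varepsilon$ gives $F(X_M(t^*))=0$. □

Condition (C1) cannot be weakened, even if only approximate solutions are sought.

**Theorem 2** *Let $A$ be a nonsingular matrix that does not have $n$ distinct real eigenvalues. Then there are a bounded $C^\infty$ map $g$, a $2\times n$ matrix $\Pi$ with orthonormal rows and $\omega>0$ with the following property. For $F(x)=Ax+g(x)$, every sequence (2) with $\|\Pi x_0\|\ge1$ satisfies $\|F(x_k)\|\ge\omega$ for all $k$.*

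*Proof* The matrix $A^T$ has a real invariant plane on which its two eigenvalues are nonreal or equal. Let the rows of $\Pi$ be an orthonormal basis of this plane, so that $\Pi A=B\Pi$ for a $2\times2$ matrix $B$ with those eigenvalues.

Let $z^\perp$ denote the rotation of $z\in\mathbb R^2$ through a right angle. The quadratic form $\langle Bz,z^\perp\rangle$ has discriminant $(B_{11}-B_{22})^2+4B_{12}B_{21}\le0$, so it is semidefinite. We choose the sense of rotation that makes it nonnegative.

Let $\omega=\|B\|$, and let $\chi:[0,\infty)\to[0,1]$ be smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. Define

$$w(z)=\chi(\|z\|)\,\frac{\omega z^\perp-Bz}{\|z\|},\qquad G(z)=Bz+w(z),\qquad g(x)=\Pi^Tw(\Pi x). \tag{8}$$

Then $g$ is smooth and bounded, and $\Pi F(x)=G(\Pi x)$. If $z=\rho e$ with $\|e\|=1$ and $\rho\ge1$, then

$$G(z)=(\rho-1)Be+\omega e^\perp=ae+be^\perp,\qquad |a|\le(\rho-1)\omega,\quad b\ge\omega.$$

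Hence $\|G(z)\|\ge\omega$ and

$$\min_{t\in\mathbb R}\|z-tG(z)\|^2=\frac{\rho^2b^2}{a^2+b^2}\ge\frac{\rho^2}{(\rho-1)^2+1}\ge1.$$

By induction $\|\Pi x_k\|\ge1$, and so $\|F(x_k)\|\ge\|G(\Pi x_k)\|\ge\omega$. □

For $n=2$ and $A=I$, this example satisfies everything in (C2) except the symmetry of $J$. We now show that symmetry removes the obstruction.

We use two standard facts on Čech cohomology $\check H^*$ with coefficients in $\mathbb Z_2$. Let $Y\subset X$ be compact subsets of $\mathbb R^n$.

- *Tautness* [22, Sect. 6.6]. Every class in $\check H^*(X,Y)$ is the restriction of a class of some pair of open neighbourhoods of $(X,Y)$.
- *Smith inequality* [3, Chap. III, Sect. 7]. If a continuous involution of $X$ preserves $Y$ and has fixed set $X_0$, then $\sum_i\dim\check H^i(X_0,Y\cap X_0)\le\sum_i\dim\check H^i(X,Y)$.

**Theorem 3** *Assume (4) and (C2). For every $x_0$, the set $R(x_0,\mathbb R)$ contains a zero of $F$.*

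*Proof* Suppose that $R=R(x_0,\mathbb R)$ contains no zero. We may assume $\delta<1$, so that $\|g(x)\|=O(1+\|x\|^\gamma)$ with $\gamma=1-\delta\in(0,1)$. The matrix $A$ is symmetric. Let $\mu_1,\dots,\mu_l$ be its distinct eigenvalues and $P_1,\dots,P_l$ its spectral projections. Let $E^+$ and $E^-$ be its positive and negative spectral subspaces, and write points as $(u,v)\in E^+\times E^-$.

*Step 1: the directions of $R$ at infinity.* Define

$$C=\{y:\operatorname{dist}(sy,R)=o(s)\text{ as }s\to+\infty\}.$$

This is a closed cone. It contains $F(R)$, since $x+sF(x)\in R$ for $x\in R$. It is invariant under $I-tA$ for every $t$: if $x_s=sy+o(s)$ lies in $R$, then so does $x_s-tF(x_s)=s(I-tA)y+o(s)$.

Given $a\in\mathbb R^l$, let $p_\theta$ be the polynomial of degree at most $l$ with $p_\theta(0)=1$ and $p_\theta(\mu_j)=\theta a_j$. Since $p_0$ has $l$ simple real roots, for small $\theta>0$ there are real $t_1,\dots,t_l$ such that

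$$\prod_{i=1}^l(I-t_iA)=p_\theta(A)=\theta\sum_{j=1}^la_jP_j. \tag{9}$$

So $C$ is invariant under every matrix $\sum_ja_jP_j$. In particular it is invariant under $A^{-1}$, and under multiplication of $u$ and $v$ by arbitrary real scalars.

*Step 2: a continuous map from the far part of $C$ into $R$.* Use (9) with all $a_j=1$ and a small $\theta\in(0,1)$. Let $\Phi$ be the composition of the maps $x\mapsto x-t_iF(x)$. Then $\Phi(R)\subset R$, and $\|\Phi(x)-\theta x\|\le c\|x\|^\gamma$ for $\|x\|\ge1$ and some $c>0$. Each $I-t_iA$ is invertible, so the intermediate points tend to infinity with $x$. Hence $\Phi'(x)\to\theta I$ as $\|x\|\to\infty$.

Fix $\theta_1\in(\theta,\theta^\gamma)$, and $b>0$ with $\theta^{1-\gamma}b+c(2/\theta)^\gamma\le b$. Let $B(y)$ be the closed ball with centre $y$ and radius $b\|y\|^\gamma$. Choose $\rho_0\ge2$ so that, for $\|y\|\ge\rho_0$, this radius is at most $\|y\|/4$ and $\|\Phi'\|\le\theta_1$ on $B(y)$. For such $y$ and $0\le\varepsilon\le1/4$,

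$$\|x-y/\theta\|\le\varepsilon\|y/\theta\|+b\|y/\theta\|^\gamma\quad\Longrightarrow\quad\|\Phi(x)-y\|\le\varepsilon\|y\|+b\|y\|^\gamma. \tag{10}$$

Indeed, the hypothesis gives $1\le\|x\|\le2\|y\|/\theta$, and $\|\Phi(x)-y\|\le\theta\|x-y/\theta\|+c\|x\|^\gamma$.

Taking $\varepsilon=0$, we see that the compact sets $\Phi^k(B(\theta^{-k}y))$, $k\ge0$, are nested. Their diameters are at most $2b\|y\|^\gamma(\theta_1/\theta^\gamma)^k$. They therefore shrink to a point

$$\Lambda(y)=\lim_{k\to\infty}\Phi^k(\theta^{-k}y)\in B(y).$$

The limit is locally uniform, so $\Lambda$ is continuous on $\{\|y\|\ge\rho_0\}$.

Now let $y\in C$, $\|y\|\ge\rho_0$ and $0<\varepsilon\le1/4$. For large $k$, some point of $R$ lies within $\varepsilon\|\theta^{-k}y\|$ of $\theta^{-k}y$. Applying (10) $k$ times gives $\operatorname{dist}(y,R)\le\varepsilon\|y\|+b\|y\|^\gamma$. As $\varepsilon$ is arbitrary, $B(y)$ meets $R$. The same is then true of every $B(\theta^{-k}y)$, and hence of each of the nested sets. Thus $\Lambda(y)\in R$.

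*Step 3: a deformation.* Let $K=\{y\in C:\|y\|=1\}$ and $K^\pm=K\cap E^\pm$. By Step 1,

$$N(x)=\frac{A^{-1}F(x)}{\|A^{-1}F(x)\|}$$

defines a continuous map $N:R\to K$.

On the set where $F(x)\in E^-$ we have $\|u\|=o(\|x\|)$ at infinity, so $\varphi$ is bounded above there. Likewise $\varphi$ is bounded below where $F(x)\in E^+$. Hence there is $M$ such that, for $x\in R$,

$$\varphi(x)>M\ \Longrightarrow\ N(x)\notin K^-,\qquad\qquad\varphi(x)<-M\ \Longrightarrow\ N(x)\notin K^+. \tag{11}$$

The descent flow provides a point of $R$ with $\varphi<-M$. So $K$ contains a point with $v\ne0$, and Step 1 yields

$$K^-\ne\emptyset. \tag{12}$$

In the same way, $K^+\neq\emptyset$.

Let $U\supset U^+$ be open neighbourhoods of $K$ and $K^+$ in $\mathbb R^n$. We claim that the inclusion $(K,K^+)\to(U,U^+)$ is homotopic, as a map of pairs, to a map with values in $U^+$.

Take $\varepsilon>0$ such that $U$ and $U^+$ contain the $\varepsilon$-neighbourhoods of $K$ and $K^+$. Let $\psi_\tau$ be the ascent flow, and for $\rho\ge\rho_0$ put

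$$H_\tau(y)=N\big(\psi_\tau(\Lambda(\rho y))\big)\in K,\qquad y\in K,\quad\tau\ge0.$$

Since $\Lambda(\rho y)=\rho y+O(\rho^\gamma)$, we can fix $\rho$ so large that $\|H_0(y)-y\|<\varepsilon$ on $K$ and $\varphi(\Lambda(\rho y))>M$ on $K^+$. We then fix $T$ so large that $\varphi(\psi_T(\Lambda(\rho y)))>M$ on all of $K$. By (11), the compact set

$$Y=H_T(K)\cup\bigcup_{0\le\tau\le T}H_\tau(K^+)$$

does not meet $K^-$.

For $0<s\le1$ let $Q_s(u,v)=(u,sv)/\|(u,sv)\|$, which maps $K$ to $K$. For $(u,v)\in K\setminus K^-$, the nearest point of $K^+$ is $(u/\|u\|,0)$. The distance to it is an increasing function of $\|v\|/\|u\|$ that tends to zero with this ratio. Thus $Q_s$ does not increase the distance to $K^+$ on $Y$, and $Q_{s_0}(Y)\subset U^+$ for some $s_0\in(0,1]$. Now concatenate three homotopies:

- the straight-line homotopy from the inclusion to $H_0$;
- $Q_s\circ H_0$, with $s$ decreasing from $1$ to $s_0$;
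- $Q_{s_0}\circ H_\tau$, with $\tau$ increasing from $0$ to $T$.

Each of them keeps $K$ in $U$ and $K^+$ in $U^+$, and the final map has values in $U^+$. This proves the claim.

*Step 4: conclusion.* By the claim, every restriction map $\check H^*(U,U^+)\to\check H^*(K,K^+)$ is zero. Tautness gives $\check H^*(K,K^+)=0$. By Step 1, $(u,v)\mapsto(-u,v)$ is an involution of $K$ that preserves $K^+$. Its fixed set is $K^-$, which is disjoint from $K^+$. The Smith inequality gives $\check H^0(K^-)=0$, that is, $K^-=\emptyset$. This contradicts (12). □

We turn to random stepsizes. In the next two lemmas $\nu$ is either of the laws of Sect. 2, and (6) holds.

**Lemma 1** *Let $B$ be a real matrix whose eigenvalues $\mu$ are real, with $0<|\mu|\le L$, and let $\max_\mu r(\mu)<\bar r<1$. For every sufficiently small $p\in(0,1)$ there is a nonsingular matrix $T$ such that $V_B(x)=\sum_i|(Tx)_i|^p$ satisfies*

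$$\mathbb E\,V_B(x-tBx)\le\bar r^{\,p}\,V_B(x)\qquad\text{for all }x.$$

*Proof* As $p\downarrow0$, $(|y|^p-1)/p$ decreases to $\log|y|$. By monotone convergence, (7) and the inequality $\log s\le s-1$, we get $\mathbb E|1-t\mu|^p<\bar r^{\,p}$ for all eigenvalues $\mu$ and all small $p$. Fix such a $p$.

We can choose $T$ so that $TBT^{-1}=\operatorname{diag}(\mu_j)+U$, with $U$ strictly upper triangular and as small as we wish. Since $|\cdot|^p$ is subadditive,

$$\mathbb E\,V_B(x-tBx)\le\sum_j\Big(\mathbb E|1-t\mu_j|^p+\mathbb E|t|^p\sum_i|U_{ij}|^p\Big)|(Tx)_j|^p.$$

For small $U$ each bracket is at most $\bar r^{\,p}$. □

For the random residual iteration, let $\tau_O$ denote the first $k\ge0$ with $x_k\in O$.

**Lemma 2** *Assume (4), and let $A$ have real eigenvalues. Let $R$ be a closed set invariant under steps (2) with stepsizes in $\operatorname{supp}\nu$. Let $O$ be an open set that can be entered from every point of $R$ by finitely many such steps. Then $\mathbb P_x(\tau_O>k)\to0$ as $k\to\infty$, uniformly for $x$ in compact subsets of $R$.*

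*Proof* By Lemma 1, subadditivity and (4), there are $\kappa<1$ and $c$ such that

$$\mathbb E\,V_A(x-tF(x))\le\bar r^{\,p}V_A(x)+\mathbb E|t|^p\,V_A(g(x))\le\kappa V_A(x)+c.$$

Hence $\sup_k\mathbb E\,V_A(x_k)<\infty$. By Fatou's lemma, $\{x_k\}$ almost surely has a bounded subsequence.

Let $h_k(x)=\mathbb P_x(\tau_O\le k)$ and $h=\lim_kh_k$. The iterates depend continuously on the starting point and on the stepsizes. So $h_k$ is lower semicontinuous, and $h>0$ on $R$. The open sets $\{h_k>1/k\}$ increase and cover $R$. Thus $h$ is bounded away from zero on compact subsets of $R$.

Start the iteration in $R$. The conditional probability of $\{\tau_O<\infty\}$ given $x_0,\dots,x_k$ is at least $h(x_k)$, so almost surely it does not tend to zero. By Lévy's zero–one law it converges to the indicator of that event. Hence $h=1$ on $R$. Finally, for each $\varepsilon>0$ the open sets $\{h_k>1-\varepsilon\}$ increase and cover $R$, which gives uniformity. □

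The proofs of Theorems 1 and 3 use long steps. In the mountain pass situation (C3) these are unnecessary.

**Theorem 4** *Assume (4) and (C3). For every $x_0$ and every $\sigma>0$, the set $R(x_0,[-\sigma,\sigma])$ contains a zero of $F$.*

*Proof* We may reduce $\sigma$ so that (6) holds. Let $\nu$ be uniform on $[-\sigma,\sigma]$, and suppose that $R=R(x_0,[-\sigma,\sigma])$ contains no zero.

Let $Ae=-\mu e$ with $\mu>0$ and $\|e\|=1$. Put $\ell(x)=\langle x,e\rangle$ and $b=\sup\|g\|/\mu$. Along the descent flow, $\dot\ell=\mu\ell-\langle g,e\rangle$. So the open half-spaces $\{\ell>b\}$ and $\{\ell<-b\}$ are forward invariant.

The function $\varphi$ is bounded below on every slab $\{|\ell|\le M\}$, and it tends to $-\infty$ along descent orbits in $R$. Hence $|\ell|\to\infty$ along these orbits. The points of $R$ whose orbits enter one or the other half-space thus form two disjoint, relatively open sets covering $R$. As $R$ is connected, one of them is empty. Replacing $e$ by $-e$ if necessary, we have $\ell\ge-b$ on $R$, and $\ell\to+\infty$ along every descent orbit in $R$.

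Take $M>\ell(x_0)$ and $O=\{\ell>M\}$. Euler's method enters $O$ from every point of $R$, so $\mathbb P_{x_0}(\tau_O<\infty)=1$ by Lemma 2. On the other hand, $\ell(x_k)+b$ is a nonnegative martingale, because $\mathbb Et=0$. The maximal inequality gives

$$\mathbb P_{x_0}(\tau_O<\infty)\le\frac{\ell(x_0)+b}{M+b}<1,$$

a contradiction. □

We can now prove the two convergence theorems for the algorithm.

**Theorem 5** *Assume (4), (6) and one of (C1), (C2), (C3). Let $\nu$ be Gaussian; under (C3) it may also be uniform. For every $x_0$ and $m$, with probability one every cycle of SRRS terminates. Hence the algorithm either stops at a solution or generates a bounded sequence $\{z_j\}$ with*

$$\|F(z_j)\|\le2^{-j}\|F(x_0)\|,$$

*all of whose limit points solve (1).*

*Proof* Condition on the history up to the start of Step 3 in cycle $j$. By Theorem 1, 3 or 4, the open set $O=\{x:\|F(x)\|<\frac12\|F(z_j)\|\}$ can be entered from every point with stepsizes in $\operatorname{supp}\nu$. Lemma 2 with $R=\mathbb R^n$ shows that Step 3 terminates almost surely. The remaining assertions follow from (4) and the continuity of $F$. □

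**Theorem 6** *In addition to the hypotheses of Theorem 5, let $F$ be differentiable at each of its zeros $x^*$, and let all eigenvalues $\mu$ of $J(x^*)$ be real, with $0<|\mu|\le L$.*

*(i) There are $p,q\in(0,1)$ and $c>0$ such that, for all $x_0$ and $k$, the random residual iteration satisfies*

$$\mathbb E\|F(x_k)\|^p\le c\,q^k\|F(x_0)\|^p. \tag{13}$$

*(ii) For every $x_0$, this iteration converges almost surely to a zero $x^*$, which may be random, and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\max\{r(\mu):\mu\text{ is an eigenvalue of }J(x^*)\}<1.$$

*(iii) There is $c'$, independent of $x_0$, $m$ and $\varepsilon\in(0,1)$, such that SRRS attains $\|F(x)\|\le\varepsilon\|F(x_0)\|$ within an expected number of steps at most $(m+c')\lceil\log_2(1/\varepsilon)\rceil$.*

*Proof* (i) The zero set $Z$ is nonempty and compact, and its points are isolated, so it is finite. Let $d(x)=\operatorname{dist}(x,Z)$. The ratio $\|F\|/d$ lies between two positive constants on $\mathbb R^n\setminus Z$. This follows from the hypothesis near $Z$, from (4) near infinity, and from compactness elsewhere.

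For small $p$, use Lemma 1 to choose a continuous function $V$, positive outside $Z$, that equals $V_{J(x^*)}(x-x^*)$ near each $x^*\in Z$ and $V_A(x)$ outside a large ball. Then $V/d^p$ also lies between two positive constants. Write $\mathcal PV(x)=\mathbb E\,V(x-tF(x))$. The quotient $V(x-tF(x))/V(x)$ is bounded by a constant multiple of $(1+|t|)^p$.

Let $x\to x^*$ along a sequence with $(x-x^*)/\|x-x^*\|\to w$. For each $t$, the quotient tends to $V_B(w-tBw)/V_B(w)$ with $B=J(x^*)$. The same holds with $B=A$ if $\|x\|\to\infty$ and $x/\|x\|\to w$. By dominated convergence and Lemma 1,

$$\limsup\frac{\mathcal PV(x)}{V(x)}\le\bar r^{\,p}<1\qquad\text{as }x\to x^*\text{ and as }\|x\|\to\infty, \tag{14}$$

where $\bar r$ is the number chosen for the relevant matrix.

Take $p$ so small that the same construction also gives a function $W$ with exponent $2p$. By (14) there are a nonempty compact set $\Gamma$ disjoint from $Z$, and constants $\kappa<1$ and $c_1$, such that

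$$\mathcal PV\le\kappa V+c_1\mathbf 1_\Gamma,\qquad\qquad\mathcal PW\le W\ \text{ outside }\Gamma. \tag{15}$$

The process $W(x_k)$, stopped on entering $\Gamma$, is a nonnegative supermartingale. Therefore

$$\mathbb P_x(\tau_\Gamma<\infty)\le\frac{W(x)}{\min_\Gamma W}\le c_2\,d(x)^{2p}. \tag{16}$$

We claim that the numbers

$$a_k=\sup_{x\notin Z}\frac{\mathbb P_x(x_k\in\Gamma)}{V(x)}$$

are bounded and tend to zero. By (16), the quotient is at most $c_3\min\{d(x)^p,d(x)^{-p}\}$ for every $k$. So it suffices to show that $\mathbb P_x(x_k\in\Gamma)\to0$ uniformly on compact sets. For $O=\{d<\varepsilon\}$, the strong Markov property and (16) give

$$\mathbb P_x(x_k\in\Gamma)\le\mathbb P_x(\tau_O>k)+c_2\varepsilon^{2p}.$$

Lemma 2 applies to $O$ by Theorem 1, 3 or 4. Since $\varepsilon>0$ is arbitrary, the claim follows.

Iterating (15), we obtain

$$\mathcal P^NV\le\Big(\kappa^N+c_1\sum_{k<N}\kappa^{N-1-k}a_k\Big)V.$$

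The bracket is bounded in $N$ and tends to zero. Fix $N$ for which it is at most $1/2$. Then $\mathcal P^kV\le c_42^{-k/N}V$ for all $k$, which proves (13).

(ii) We have $\mathbb E\|x_{k+1}-x_k\|^p=\mathbb E|t|^p\,\mathbb E\|F(x_k)\|^p$. So for $q<q_1<1$ the series

$$\sum_kq_1^{-k}\big(\|x_{k+1}-x_k\|^p+\|F(x_k)\|^p\big)$$

has finite expectation. Thus $\{x_k\}$ converges almost surely, and its limit is a zero.

Fix $x^*\in Z$ and any $s<1$ larger than the maximum in (ii). By Lemma 1 and (14), we can choose $p$ and $V$ anew so that $\mathcal PV\le s^pV$ in a neighbourhood of $x^*$. For each $k_0$, the process $s^{-pk}V(x_k)$, $k\ge k_0$, stopped when it is first outside this neighbourhood, is a nonnegative supermartingale. It is therefore almost surely bounded. If $x_k\to x^*$, then for some $k_0$ it is never stopped, and $\|x_k-x^*\|=O(s^k)$. It remains to let $s$ decrease to the maximum along a sequence.

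(iii) By (5), Step 3 of cycle $j$ starts at a point with residual norm at most $e^\eta\|F(z_j)\|$. By (13) and Markov's inequality, the conditional probability that it needs more than $k$ steps is at most $c(2e^\eta)^pq^k$. Its expected length is thus at most $c'=c(2e^\eta)^p/(1-q)$, and $\lceil\log_2(1/\varepsilon)\rceil$ cycles suffice. □

A scaling of the equations removes every restriction on the multiplicities and on the rate of decay.

**Corollary 1** *Assume (4), with $A$ symmetric.*

*(a) For almost every positive diagonal matrix $D$, the equivalent system $DF(x)=0$ satisfies (4) and (C1).*

*(b) Let moreover $F$ be $C^1$, with $J$ symmetric and $\|J(x)\|\le L$ for all $x$. Let the $t_k$ be independent with law $N(0,\sigma^2)$, where (6) holds. Then, for almost every $b\in\mathbb R^n$, almost every diagonal $D$ with entries in $(0,1]$, and every $x_0$, the iteration*

$$x_{k+1}=x_k-t_kD\,(F(x_k)-b)$$

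*converges almost surely and R-linearly to a solution of $F(x)=b$. Under (C1), (C2) or (C3) one may take $D=I$.*

*Proof* (a) The matrix $DA$ is similar to $D^{1/2}AD^{1/2}$, so its eigenvalues are real. The discriminant of its characteristic polynomial is a polynomial in the entries of $D$. By [4], every invertible matrix has distinct eigenvalues after multiplication by some invertible complex diagonal matrix. So this polynomial is not identically zero, and it vanishes only on a null set.

(b) By Sard's theorem, almost every $b$ is a regular value of $F$. At each solution, $DJ(x^*)$ is then similar to a nonsingular symmetric matrix of norm at most $L$. Also $\|A\|\le L$, because $F$ is $L$-Lipschitz. Apply Theorem 6 to $D(F-b)$. □

**Remark 1** A real matrix with nonzero leading principal minors has simple positive eigenvalues after multiplication by a suitable real diagonal matrix (a theorem going back to Fisher and Fuller; see [1]). Hence every system (4), symmetric or not, satisfies (C1) after a suitable reordering and scaling of its equations. Unlike the scaling in Corollary 1, this one requires knowledge of $A$.

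**Remark 2** The asymptotic factor in Theorem 6(ii) does not depend on $n$. For Gaussian steps with $\sigma^2=1/(3L^2)$ it is at most $(1-\mu_*^2/(3L^2))^{1/4}$, where $\mu_*$ is the smallest modulus of an eigenvalue of $J(x^*)$.

## 4 Illustrative examples

The following examples are analytical; we report no numerical experiments.

**A system on which SRAND2 fails.** For $(u,v)\in\mathbb R^2$ and $\varepsilon>0$, let

$$F(u,v)=(h(u),-v),\qquad h(u)=\frac{u^2(u+1)}{1+u^2}+\varepsilon.$$

Both (C1) and (C3) hold, with $A=\operatorname{diag}(1,-1)$. We have $h\ge\varepsilon$ on $[-1,\infty)$ and $h'>0$ on $(-\infty,-1]$. So there is exactly one solution, and its Jacobian is nonsingular.

Given $\eta$ and $\beta_{\max}$, choose $\varepsilon$ with $e^\eta\varepsilon<1/128$ and $\beta_{\max}e^\eta\varepsilon<1/2$, and start SRAND2 at the origin. Since $h\ge1/128$ on $[-3/4,-1/4]$, the bound (5) prevents $u$ from entering this interval. The steps are shorter than $1/2$, so $u$ cannot jump over it either. Thus $\|F(x_k)\|\ge\varepsilon$ for all $k$, whatever the spectral coefficients.

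In contrast, by Theorem 6 the random residual iteration converges almost surely with stepsizes uniform on any sufficiently small interval $[-\sigma,\sigma]$. So neither the residual direction nor the bound on the stepsizes prevents convergence once approximate norm descent is dropped.

**Semilinear boundary value problems.** Finite differences for $-\Delta y-\kappa y+a\sin y=b$, with Dirichlet conditions, give a system $Ax+a\sin x=b$, where the sine acts componentwise. The matrix $A$ is symmetric, and it is nonsingular unless $\kappa$ is an eigenvalue of the discrete operator $-\Delta$. For large $|a|$ the Jacobian is singular at some points. Whenever $A$ is nonsingular, Corollary 1 applies for every $a$. In one space dimension $A$ is an irreducible symmetric tridiagonal matrix, so (C1) holds without scaling.

**Convex constraints and fixed points.** Let $\Omega$ be a nonempty compact convex set with projection $P$, and let $G:\Omega\to\mathbb R^n$ be continuous. Let $D$ be diagonal with distinct positive entries. The scaled normal map [20]

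$$F(z)=D\big(G(P(z))+z-P(z)\big)$$

satisfies (4) and (C1) with $A=D$, and it evaluates $G$ only at feasible points. By Theorem 5, almost surely every limit point of $\{P(z_j)\}$ solves the variational inequality defined by $G$ and $\Omega$, whether it lies in the interior or on the boundary.

If $G(x)=x-T(x)$ with $T(\Omega)\subset\Omega$, the steps become

$$z\mapsto z-tD\big(z-T(P(z))\big).$$

This is a Mann-type iteration with unequal weights and real coefficients. By Theorem 1 it can reach a fixed point of any continuous $T$ in finitely many steps. The weights may be arbitrarily close to one, but they cannot all equal one. Indeed, take $n=2$ and $B=I$ in (8). Then $T=-w$ maps the disc $\Omega$ of radius $2$ into itself, $T\circ P=T$, and Theorem 2 applies.

## 5 Conclusions and outlook

For asymptotically linear systems (4), we have characterized the matrices $A$ for which residual steps can always reach a solution, and we have treated two classes of gradient systems that allow multiple eigenvalues. On the classes (C1)–(C3), adding random residual steps to SRAND2 replaces the orthogonality condition (3) by $F(x^*)=0$ at the limit points of the outer iterates, with probability one.

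The constants in Theorem 6(i) and (iii) come from compactness arguments and may be very large. Class (C1) contains Brouwer's problem, for which deterministic methods need a number of evaluations exponential in $n$ in the worst case [9]. We therefore do not expect moderate bounds in this generality, and we make no claim about practical efficiency.

Two questions on gradient systems remain open. We do not know whether Theorem 3 holds under (4) and symmetry alone, with no scaling and no decay of $J-A$. Nor do we know whether short steps suffice, as in Theorem 4, when $A$ has at least two eigenvalues of each sign.
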